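\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Cell}{\mathsf{Cell}}

\title{The Optimal Error of Differentially Private Empirical Cumulative Distribution Functions on Fine Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Barczewski, Mawass and Ramon showed that the empirical cumulative distribution function of $n$ records can be published on a grid of $N$ points with $\epsilon$-differential privacy and expected squared error $2(\lceil\log_2N\rceil+1)^3/\epsilon^2$ at each point, measured in counts. Later work on continual counting lowered the constant and proved that the cube is necessary when $n$ is unrestricted.

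We determine the optimal error, leading constant included, when the grid is fine compared to the sample. If $\epsilon=o(\ln N)$, $\epsilon n\ge\frac23\ln N$ and $\ln(\epsilon n)=o(\ln^{2/3}N)$, the minimum over all $\epsilon$-differentially private mechanisms is
\[
(1+o(1))\,\frac{\ln^2N}{27\,\epsilon^2}.
\]
The exponent $2/3$ cannot be increased. We also find the optimum for smaller samples and for all other moments $p\ge1$ of the error. An optimal release cannot be monotone: for non-decreasing outputs the best constant is $1/4$ instead of $1/27$.
\end{abstract}

\section{Introduction}

An empirical cumulative distribution function (ECDF) gives, for each threshold, the fraction of a sample lying at or below it. Quantiles, rank statistics and ROC curves can all be read from ECDFs, so it is natural to ask how accurately a whole ECDF can be published under differential privacy (DP). The thresholds come from a public grid of $N$ points. When little is known about the location and scale of the data, this grid must be very fine, and $N$ is far larger than the sample size $n$.

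The main theorem of Barczewski, Mawass and Ramon \cite{BMR} adapts the binary tree mechanism \cite{DNPR,CSS} to this task. It achieves expected squared error $2(\lceil\log_2N\rceil+1)^3/\epsilon^2$ at every grid point. The constant in such bounds has been studied closely for continual counting. Improving on \cite{APST}, Arkhipov and Kalinin \cite{AK} obtain $(0.0778+o(1))\log_2^3N/\epsilon^2$ when one record is inserted or deleted. Harrison and Leeman \cite{HL} prove that the order $\log^3N$ is optimal, and tight bounds for the largest error over the grid are given in \cite{BDL,HL}.

These lower bounds use datasets whose size is polynomial in $N$. For smaller datasets, the closest earlier work is the private partitioning of Dwork, Naor, Reingold and Rothblum \cite{DNRR}, whose largest error is $O((\log N+\log^2n)/\epsilon)$. Imola et al.\ \cite{Imola} have a bound of similar shape for quantiles. Feldman and Xiao \cite{FX} show through one-way communication complexity that thresholds force a logarithmic dependence on $N$. All of these results leave constant factors open. We close this gap, and find that the optimum is out of reach of any method which outputs a sorted list of quantiles, a synthetic dataset or another monotone curve.

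The paper contributes the following.
\begin{itemize}
\item We give an $\epsilon$-DP mechanism whose expected squared error on fine grids is $(1+o(1))\ln^2N/(27\epsilon^2)$ at every point. Its main step discloses a random part of the digits of the position of each cluster of records, in proportion to the size of the cluster.
\item We prove a matching lower bound for all mechanisms. It is non-asymptotic, and rests on an interpolation identity from Kerov's theory of interlacing sequences \cite{Kerov}.
\item Together with \cite{HL}, our bounds give the order of the optimal error for all $n$, $N$ and $\epsilon\le1$. This shows that our notion of a fine grid cannot be substantially widened.
\item We show that the optimal constant for non-decreasing outputs is $1/4$. Smoothing, as proposed in \cite{BMR}, therefore costs a factor $27/4$ in worst-case pointwise squared error.
\end{itemize}

Section \ref{sec:prelim} fixes notation, Section \ref{sec:method} states the results and Section \ref{sec:algo} describes the mechanism. Section \ref{sec:app} applies it to ROC curves and Section \ref{sec:disc} discusses limitations. The proofs are in Appendix \ref{sec:proofs}.

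\section{Preliminaries}
\label{sec:prelim}

Write $[N]=\{1,\dots,N\}$, $u_+=\max(u,0)$ and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The symbol $C_p$ denotes a constant depending only on $p\ge1$, which may change from line to line. Throughout, $N\ge2$ and
\[
\lambda=\ln N,\qquad \kappa=\lambda/\epsilon .
\]

The grid is public and covers the range of the data. We identify a record with the index of the first grid point not below it, so a dataset is a multiset $X$ of elements of $[N]$. Its cumulative count is $G_X(t)=|\{x\in X: x\le t\}|$, and its ECDF is $G_X/n$ with $n=|X|$. As in the proof of the main theorem of \cite{BMR}, errors are measured in counts. Squared errors for the ECDF are obtained by dividing by $n^2$. We let $s(X)$ be the minimum of $\epsilon|X|$ and the number of distinct values in $X$.

\begin{definition}[differential privacy]
A mechanism $\mathcal A$ is $\epsilon$-DP if $P(\mathcal A(X)\in S)\le e^\epsilon P(\mathcal A(X')\in S)$ for all events $S$ whenever $X'$ is obtained from $X$ by replacing one record.
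\end{definition}

\begin{definition}[optimal error]
For $p\ge1$ let
\[
R_p(n,N,\epsilon)=\inf_{\mathcal A}\ \max_{|X|=n}\ \max_{t\in[N]}\ \E\,|\hat G(t)-G_X(t)|^p ,
\]
where $\mathcal A$ ranges over $\epsilon$-DP mechanisms and $\hat G=\mathcal A(X)\in\mathbb R^{[N]}$. We write $R_p^{\uparrow}$ for the infimum over mechanisms whose output is always non-decreasing.
\end{definition}

In this notation, the main theorem of \cite{BMR} gives $R_2\le2(\lceil\log_2N\rceil+1)^3/\epsilon^2$. To avoid losing a factor two on replacements we account for insertions and deletions separately, an asymmetry also used in \cite{Imola}.

\begin{definition}[cost]
A mechanism defined on all finite multisets has cost $(\alpha,\beta)$ if, for all $X$, all $x\in[N]$ and all events $S$,
\[
e^{-\beta}P(\mathcal A(X)\in S)\le P(\mathcal A(X\cup\{x\})\in S)\le e^{\alpha}P(\mathcal A(X)\in S).
\]
\end{definition}

A replacement is a deletion followed by an insertion, so cost $(\alpha,\beta)$ implies $(\alpha+\beta)$-DP. Since likelihood ratios multiply, costs add under adaptive composition. Independent runs of cost $(\alpha,\beta)$ on disjoint, already published parts of the domain have joint cost $(\alpha,\beta)$. If an insertion changes a vector by at most $\Delta$ in $1$-norm, adding independent $\Lap(\Delta/\gamma)$ noise to its entries has cost $(\gamma,\gamma)$.

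We use the binary tree mechanism \cite{DNPR,CSS} as a subroutine. Given the counts of $K$ ordered bins and $L=\lceil\log_2K\rceil$, the mechanism $\Tree_\gamma$ adds $\Lap((L+1)/\gamma)$ noise to the count of every dyadic block of bins. This has cost $(\gamma,\gamma)$. The $i$-th prefix sum is estimated from at most $L+1$ blocks, and its error $\xi_i$ satisfies
\begin{equation}
\label{eq:tree}
\|\xi_i\|_p\le C_p\frac{\ln^{3/2}(K+1)}{\gamma},\qquad
\Big\|\max_i|\xi_i|\Big\|_p\le C_p\frac{\ln^{2}(K+1)}{\gamma}.
\end{equation}
The first bound follows from the Marcinkiewicz--Zygmund inequality. For the second, bound each summand by the largest absolute value of the fewer than $4K$ noise variables.

\section{Method}
\label{sec:method}

\subsection{Private ECDF}

The optimal error is described by the function
\[
\Phi_p(n,\kappa)=\max_{0\le m\le\min(n,\kappa)}\Big(\frac m2\Big)^p\Big(1-\frac m\kappa\Big),
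\]
where $m$ is real. The maximum is attained at $m=\min(n,p\kappa/(p+1))$.

\begin{theorem}
\label{thm:main}
Fix $p\ge1$. Let $N\to\infty$, and let $n\ge1$ and $\epsilon>0$ vary with $N$ so that $\epsilon=o(\ln N)$ and $\ln(\epsilon n+2)=o(\ln^{2/3}N)$. Then
\[
R_p(n,N,\epsilon)=(1+o(1))\,\Phi_p(n,\kappa).
\]
In particular,
\[
R_2(n,N,\epsilon)=(1+o(1))\cdot
\begin{cases}
\dfrac{\ln^2N}{27\,\epsilon^2}&\text{if }\epsilon n\ge\frac23\ln N,\\[3mm]
\dfrac{n^2}{4}\Big(1-\dfrac{\epsilon n}{\ln N}\Big)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Informally, $m$ records at a common position can pay for disclosing a fraction $m/\kappa$ of the digits of that position. To compare the position with a threshold $t$, one needs only the first digit in which the two differ. If that digit was disclosed, the cluster is counted correctly. Otherwise one counts half of it and errs by $m/2$. The next two theorems say that no dataset is harder than a single cluster, and that no encoding of the cluster is better than disclosing digits.

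\begin{theorem}
\label{thm:upper}
For all $N\ge2$, $\epsilon>0$ and $\eta\in(0,1]$ there is a mechanism of cost $(\alpha,\beta)$ with $\alpha+\beta\le\epsilon$, hence $\epsilon$-DP, such that for all $p\ge1$, all $X$ and all $t\in[N]$,
\[
\|\hat G(t)-G_X(t)\|_p\le\Phi_p(|X|,\kappa)^{1/p}
+C_p\Big((\eta+\lambda^{-1/11})\,\kappa+\frac{\ln^{3/2}(s(X)+2)}{\eta\,\epsilon}\Big).
\]
\end{theorem}

The remainder depends on the data only through $s(X)$. Thus the constant $1/27$ is also achieved on arbitrarily large samples with $\exp(o(\lambda^{2/3}))$ distinct values.

\begin{theorem}
\label{thm:lower}
For all $N\ge3$, $\epsilon>0$, $p\ge1$ and all integers $1\le m\le n$,
\[
R_p(n,N,\epsilon)\ge\Big(\frac m2\Big)^p\Big(1-\frac{m\epsilon+2\ln\lambda+3}{\lambda}\Big).
\]
\end{theorem}

Outside the range of Theorem \ref{thm:main} we can still give the order of the error. Constants play no role here, and the essential ingredients are the partitioning of \cite{DNRR} and the lower bound of \cite{HL}.

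\begin{corollary}
\label{cor:order}
Uniformly over $n\ge1$, $N\ge2$ and $0<\epsilon\le1$,
\[
R_2(n,N,\epsilon)=\Theta\Big(\min\Big\{n^2,\ \frac{\ln^2N+\ln^3\min(N,\epsilon n+2)}{\epsilon^2}\Big\}\Big).
\]
\end{corollary}

So $R_2/\kappa^2\to\infty$ if $\epsilon\le1$, $N\to\infty$ and $\ln(\epsilon n)/\ln^{2/3}N\to\infty$. The exponent $2/3$ in Theorem \ref{thm:main} is therefore best possible.

\subsection{Smooth DP ECDF}

In \cite{BMR} the noisy curve is post-processed into a non-decreasing one. This has a price, however it is done.

\begin{theorem}
\label{thm:mono}
Fix $p\ge1$ and let $N\to\infty$ with $\epsilon=o(\ln N)$. Then
\[
R_p^\uparrow(n,N,\epsilon)\ge(1-o(1))\Big(\frac{\min(n,\kappa)}{2}\Big)^p,
\]
and the two sides are asymptotically equal if $\ln(\epsilon n+2)=o(\ln^{1/2}N)$. If moreover $n\ge\kappa$, then $R_2^\uparrow/R_2\to27/4$.
\end{theorem}

\section{Algorithms}
\label{sec:algo}

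We now describe the mechanism of Theorem \ref{thm:upper}. We assume $\lambda\ge\lambda_0$ for a sufficiently large absolute constant $\lambda_0$, and $\lambda^{-1/11}\le\eta\le1/25$. The other cases are reduced to this one in Appendix \ref{sec:proof.upper}. Set
\begin{align*}
\gamma&=\eta\epsilon,& M&=4\lambda/\gamma,& h&=\lceil\lambda^{3/5}\rceil,& k&=\lceil N^{1/h}\rceil,\\
D&=\ln^2\lambda,& r&=\lceil1/\eta\rceil,& \kappa'&=\frac{1+\eta}{1-12\eta}\,\kappa,& w&=\kappa'/r .
\end{align*}
Every auxiliary step has the small cost $(\gamma,\gamma)$, and counts of order $w$ are negligible. The definitions give
\begin{equation}
\label{eq:par}
\kappa\le\kappa'\le(1+25\eta)\kappa\le2\kappa,\qquad
\eta\kappa/2\le w\le2\eta\kappa,\qquad 1\le M/w\le8/\eta^2 .
\end{equation}

\subsection{Partitioning the grid}

The first step is a variant of the private partitioning of \cite{DNRR}. The procedure $\Cut_{\alpha,\beta}$ draws independent exponential variables $T_1,T_2,\dots$ of rate $\beta$ and independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. It sets $q_0=0$ and scans $t=1,\dots,N$. If the latest cut is $q_{i-1}$, let $y_t$ be the number of records in $(q_{i-1},t]$. The next cut is made at $q_i=t$ if
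\[
t=N\qquad\text{or}\qquad U_t\le e^{\alpha(y_t-T_i)}/N .
\]
The output is $q_1<\dots<q_K=N$. The \emph{cell} $X_i$ consists of the records strictly between $q_{i-1}$ and $q_i$.

Our mechanism runs $\Cut_{\gamma,\gamma}$. It then runs $\Tree_\gamma$ on the $K$ bins $(q_{i-1},q_i]$, which gives estimates $\hat G(q_i)$, with $\hat G(q_0)=0$. Finally it runs the procedure $\Cell$ below independently on each $X_i$.

\subsection{Releasing a cell}

Let $Y$ be any multiset in $[N]$. Consider the complete $k$-ary tree with leaves $[k^h]\supseteq[N]$. The root has level $0$, the leaves have level $h$, and nodes are identified with intervals. Let $m_v$ be the number of records of $Y$ in the node $v$, and $a_v$ the number strictly to its left. Define
\[
\sigma_v=\int_{a_v}^{a_v+m_v}\min(y,M)\,dy,\qquad
b_j=\max_{v\text{ at level }j-1}\Big(m_v-\max_{u\text{ child of }v}m_u\Big)\quad(j\in[h]).
\]
If $|Y|\le M$, then $\sigma_v=m_v(a_v+m_v/2)$, so $\sigma_v/m_v$ is the middle rank of $v$. A small $b_j$ means that every node at level $j-1$ passes nearly all its records to a single child. The procedure $\Cell(Y)$ has three steps, each using fresh randomness.

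\begin{enumerate}
\item \emph{Sizes and ranks.} Publish $\hat m_v=m_v+\Lap((h+1)/\gamma)$ and $\hat\sigma_v=\sigma_v+\Lap(M(h+1)/\gamma)$ for all nodes $v$, and $\hat b_j=b_j+\Lap((h+1)/\gamma)$ for all $j\in[h]$.

\item \emph{Levels where the data split.} Let $J=\{j:\hat b_j\ge2w\}$, and reset $J$ to $\emptyset$ if $|J|>2M/w$. For each $j\in J$ and each node at level $j-1$, run $\Tree_{\gamma w/(2M)}$ on the counts of its $k$ children.

\item \emph{Flags.} For $i\in\{0,\dots,r-1\}$ let $z_i:\mathbb R\to\mathbb R$ be the continuous function with
\[
z_i((i+3)w)=-\ln k-D,\qquad z_i((i+4)w)=-D,\qquad z_i((i+5)w)=D,
\]
which is affine between consecutive ones of these three points and constant outside them. Draw $\rho$ uniformly from $\{0,\dots,r-1\}$ and put $i(j)=(j+\rho)\bmod r$. Flag each node $u$ at each level $j\in[h]$ independently with probability $\pi(z_{i(j)}(m_u))$, where $\pi(z)=e^z/(1+e^z)$. Publish the flags.
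\end{enumerate}

Step 3 uses almost the entire budget. Its thresholds cycle with the level, whereas counts can only decrease along a path. As a result, one record influences the flags on only about $h/r$ levels, whatever the other records are.

\subsection{Pointwise evaluation}

For $q_{i-1}<t<q_i$ we output $\hat G(t)=\hat G(q_{i-1})+\hat g(t)$, where $\hat g(t)$ is computed from $\Cell(X_i)$ as follows.

Let $v$ be the deepest node containing $t$ with $\hat m_v\ge2w$. If there is none, set $\hat g(t)=0$. Otherwise put
\[
\hat\mu=\hat\sigma_v/\hat m_v,\qquad \hat\mu^{\pm}=\hat\mu\pm\hat m_v/2 .
\]
If $v$ is a leaf, set $\hat g(t)=\hat\mu^+$. If not, let $u_t$ be the child of $v$ containing $t$, and let $j$ be the level of $u_t$.
\begin{itemize}
\item If $j\in J$, let $\hat g(t)$ be $\hat\mu^-$ plus the estimate from Step 2 of the number of records in the children of $v$ up to and including $u_t$.
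\item If $j\notin J$ and exactly one child of $v$ is flagged, set $\hat g(t)=\hat\mu^-$ if that child is strictly to the right of $u_t$, and $\hat g(t)=\hat\mu^+$ otherwise.
\item In all remaining cases, set $\hat g(t)=\hat\mu$.
\end{itemize}
Finally, clip $\hat g(t)$ to $[0,M]$. The whole mechanism uses a number of arithmetic operations and random draws polynomial in $n+N$.

\section{Applications}
\label{sec:app}

An ROC curve is determined by the cumulative counts of the scores of the positive records and of the negative records. In \cite{BMR} the privacy budget is divided between these two functions. With Theorem \ref{thm:upper} no division is needed. Run the mechanism with parameter $\epsilon$ on each class. An insertion affects only one run, so the joint release still has cost $(\alpha,\beta)$. It is therefore $\epsilon$-DP, even when a replacement changes both the score and the label of a record. Both functions satisfy the error bound of Theorem \ref{thm:upper}, and the same holds for any number of classes.

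\section{Discussion}
\label{sec:disc}

We found the asymptotically exact pointwise error of a private ECDF on fine grids, with and without a monotonicity constraint.

The upper bound is asymptotic. Its remainder decays slowly, we have not optimized it, and we claim no gain at the grid sizes used in the experiments of \cite{BMR}. Unlike the estimator of \cite{BMR}, ours is biased and nonlinear. It needs the whole dataset in advance, and a federated implementation would require more than secure summation. When $N$ is polynomial in $\epsilon n$, we obtain only the order of the error and do not improve the constant of \cite{AK}. It would be interesting to determine the second-order term in Theorem \ref{thm:main}, and the constant in the transition range where $\ln(\epsilon n)$ is proportional to $\ln^{2/3}N$.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
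\label{sec:proof.upper}

We treat in turn the partition, the privacy of $\Cell$ and the accuracy of $\Cell$.

\begin{lemma}
\label{lm:cut}
Let $0<\alpha\le\epsilon$ and $\beta>0$. Then $\Cut_{\alpha,\beta}$ has cost $(\alpha,\beta)$, and $|X_i|\le\lambda/\alpha+T_i$ for all $i\le K$. Moreover, with $s=s(X)$, for all $p\ge1$,
\[
\|\ln(K+1)\|_p\le C_p\ln(s+2),\qquad \Big\|\max_{i\le K}T_i\Big\|_p\le C_p\frac{\ln(s+2)}{\beta}.
\]
\end{lemma}

\begin{proof}
Let $H(z)=\min(1,e^{\alpha z}/N)$. A given sequence of cuts has probability $\prod_i\E f_i(T_i)$, where
\[
f_i(T)=H(y_{q_i}-T)\prod_{q_{i-1}<t<q_i}\big(1-H(y_t-T)\big),
\]
and the first factor is omitted if $q_i=N$. An insertion affects one index $i$. For that index the new counts satisfy $y_t\le y'_t\le y_t+1$ and $y'_{q_i}=y_{q_i}+1$. The new function $\tilde f_i$ therefore satisfies $\tilde f_i(T)\le e^\alpha f_i(T)$ and $\tilde f_i(T+1)\ge f_i(T)$. Since $\E\tilde f_i(T_i)\ge e^{-\beta}\E\tilde f_i(T_i+1)$, the cost is $(\alpha,\beta)$.

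If $X_i$ is not empty, the point $t=q_i-1$ was scanned with threshold $T_i$ and was not cut. Hence $e^{\alpha(|X_i|-T_i)}/N<1$, which bounds $|X_i|$.

At most $s$ of the intervals $(q_{i-1},q_i]$ contain $1/\alpha$ or more records. Every other cut $t<N$ has $U_t\le e/N$. Thus $K\le s+1+B$, where $B=|\{t:U_t\le e/N\}|$. The variable $B$ is independent of the $T_i$ and satisfies $\E e^B\le e^{e(e-1)}$. The last two claims follow, because $\ln(s+2+B)\le\ln(s+2)+B$ and the maximum of $\ell$ exponential variables of rate $\beta$ has $p$-norm at most $C_p\ln(\ell+1)/\beta$.
\qed
\end{proof}

\begin{lemma}
\label{lm:flags}
Steps 1 and 2 of $\Cell$ together have cost $(4\gamma,4\gamma)$. Step 3 has a cost $(\alpha,\beta)$ with $\alpha+\beta\le(1-12\eta)\epsilon$. No bound on $|Y|$ is needed.
\end{lemma}

\begin{proof}
\emph{Steps 1 and 2.} An insertion increases $h+1$ of the counts $m_v$ by one, and changes each $b_j$ by at most one. It decreases no $\sigma_v$, because the integrand is nonnegative and non-decreasing. The sum of the $\sigma_v$ over one level is $\int_0^{|Y|}\min(y,M)\,dy$, which grows by at most $M$. So the vector $\sigma$ changes by at most $(h+1)M$ in $1$-norm, and Step 1 has cost $(3\gamma,3\gamma)$. Given Step 1, a record takes part in at most $2M/w$ runs in Step 2, so that step has cost $(\gamma,\gamma)$.

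\emph{Step 3.} It suffices to consider a fixed $\rho$ and a fixed outcome of all flags. Let $m_1\ge\dots\ge m_h$ be the counts, before the insertion, of the nodes at levels $1,\dots,h$ containing the new record. Let $\chi_j\in\{0,1\}$ be their flags. For $\tau\in[0,1]$ let $\ell(\tau)$ be the log-probability of the outcome when these counts are replaced by $m_j+\tau$. We must bound $\ell(1)-\ell(0)$. The function $\ell$ is continuous, and for all but finitely many $\tau$,
\[
\ell'(\tau)=\sum_{j=1}^h z_{i(j)}'(m_j+\tau)\,\Big(\chi_j-\pi\big(z_{i(j)}(m_j+\tau)\big)\Big).
\]
Let $I_i$ be the open interval $((i+3)w,(i+4)w)$. There are two kinds of nonzero terms.
\begin{itemize}
\item If $m_j+\tau\in I_{i(j)}$, the slope is $(\ln k)/w$ and $\pi\le e^{-D}$. The term lies between $-e^{-D}(\ln k)/w$ and $(\ln k)/w$.
\item If $m_j+\tau\in I_{i(j)+1}$, the term is at most $2D/w$ in absolute value.
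\end{itemize}
As $m_j$ is monotone in $j$, the levels with $m_j+\tau\in I_i$ are consecutive. If there are $h_i$ of them, at most $h_i/r+1$ have $i(j)=i$. The intervals $I_i$ are disjoint, so $\sum_ih_i\le h$, and there are at most $h/r+r$ terms of the first kind. The same count applies to the second kind. Integrating over $\tau$ gives the cost
\[
\alpha=\Big(\frac hr+r\Big)\frac{\ln k+2D}{w},\qquad
\beta=\Big(\frac hr+r\Big)\frac{e^{-D}\ln k+2D}{w}.
\]
Using $rw=\kappa'$ and $h\ln k\le\lambda+h$, we get
\[
\alpha+\beta\le\Big(1+\frac{r^2}{h}\Big)\frac{(1+e^{-D})(\lambda+h)+4Dh}{\kappa'} .
\]
Since $r\le2\lambda^{1/11}$, each of $r^2/h$, $e^{-D}$ and $Dh/\lambda$ is $o(\lambda^{-1/11})$. For $\lambda\ge\lambda_0$ the right-hand side is thus at most $(1+\eta)\lambda/\kappa'=(1-12\eta)\epsilon$.
\qed
\end{proof}

\begin{lemma}
\label{lm:split}
At most $2|Y|/w$ levels $j$ have $b_j\ge w$.
\end{lemma}

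\begin{proof}
Call an internal node \emph{split} if its count exceeds that of its largest child by at least $w$. It suffices to bound the number of split nodes. A subtree with fewer than $w$ records has none. We show by induction that a subtree with $m\ge w$ records has at most $2m/w-1$.

Let $d$ be the number of children of its root having at least $w$ records. If $d=0$, there is at most $1\le2m/w-1$ split node. If $d\ge2$, there are at most $1+2m/w-d$. If $d=1$ and the root is not split, the bound is inherited from the child. If $d=1$ and the root is split, the child has at most $m-w$ records, which gives at most $2(m-w)/w$ split nodes in total.
\qed
\end{proof}

\begin{lemma}
\label{lm:cell}
If $|Y|\le\min(n,M)$, then for every $t$ the value $\hat g(t)$ computed from $\Cell(Y)$ satisfies
\[
\|\hat g(t)-G_Y(t)\|_p\le\Phi_p(n,\kappa)^{1/p}+C_p\,\eta\kappa .
\]
\end{lemma}

\begin{proof}
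As $G_Y(t)\in[0,M]$, clipping never increases the error, and the final error is at most $M$.

Let $\zeta=(h+1)D/\gamma$. For $\lambda\ge\lambda_0$ we have $16(h+1)D\le\lambda^{7/11}\le\eta^4\lambda$. By \eqref{eq:par} this gives
\[
\zeta\le\eta^3\kappa/16\le w^2/M\le w .
\]
Let $\Omega$ be the event that $|\hat b_j-b_j|\le\zeta$ for all $j$, and that $|\hat m_v-m_v|\le\zeta$ and $|\hat\sigma_v-\sigma_v|\le M\zeta$ for the $h+1$ nodes $v$ containing $t$. It fails with probability at most $3(h+1)e^{-D}$.

Condition on an outcome of Step 1 in $\Omega$. This fixes $J$ and the node $v$ used by the evaluation. Every level with $\hat b_j\ge2w$ has $b_j\ge w$, so by Lemma \ref{lm:split} the set $J$ is not reset. Consequently $b_j<3w$ for all $j\notin J$.

If there is no node $v$, then $|Y|<3w$ and the error is below $3w$. Otherwise let $\mu=a_v+m_v/2\le M$. From $\sigma_v=\mu m_v$ we get
\[
|\hat\mu-\mu|=\frac{|(\hat\sigma_v-\sigma_v)-\mu(\hat m_v-m_v)|}{\hat m_v}\le\frac{2M\zeta}{2w}\le w .
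\]
Hence $|\hat\mu^--a_v|\le2w$ and $|\hat\mu^+-(a_v+m_v)|\le2w$. Note that $a_v\le G_Y(t)\le a_v+m_v$. If $v$ is a leaf, then $G_Y(t)=a_v+m_v$ and the error is at most $2w$. If it is not, the choice of $v$ gives $m_{u_t}<3w$, and two cases remain.

\emph{Case $j\in J$.} The error is at most $5w+|\xi|$, where $\xi$ is the error of one prefix sum in Step 2. By \eqref{eq:tree}, \eqref{eq:par} and $\ln k\le\lambda^{2/5}+1$,
\[
\|\xi\|_p\le C_p\,\frac{M}{w}\cdot\frac{\lambda^{3/5}}{\gamma}\le C_p\frac{\lambda^{3/5}}{\eta^3\epsilon}\le C_p\,\eta\kappa .
\]

\emph{Case $j\notin J$.} Let $u^*$ be a child of $v$ with the largest count. The other children hold fewer than $3w$ records in total. Put
\[
m=(m_v-8w)_+\le n,\qquad A=\{m_{u^*}<(i(j)+5)w\}.
\]
If $m>0$, then $m_{u^*}>m+5w$, so $A$ implies $i(j)>m/w$. The index $i(j)$ is uniform on $\{0,\dots,r-1\}$ under our conditioning. Therefore
\begin{equation}
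\label{eq:miss}
P(A)\le(1-m/\kappa')_+ ,
\end{equation}
which is also true for $m=0$.

Each child other than $u^*$ is flagged with probability at most $e^{-D}/k$. Outside $A$, the child $u^*$ is unflagged with probability at most $e^{-D}$. So, apart from an event of probability at most $2e^{-D}$, one of the following holds.
\begin{itemize}
\item The only flagged child is $u^*$. If it is to the right of $u_t$, then $G_Y(t)\le a_v+3w$. If it is to the left, then $G_Y(t)\ge a_v+m_v-3w$. If it equals $u_t$, then $m_v<6w$. In each case the error is at most $8w$.
\item No child is flagged and $A$ occurs. The error is at most $w+m_v/2\le5w+m/2$.
\end{itemize}
By \eqref{eq:miss}, the $p$-th moment of $(m/2)\ind{A}$ is at most $\Phi_p(n,\kappa')$.

Now remove the conditioning, and set $\xi$ and $(m/2)\ind A$ to zero where they have not been defined. Outside an event of probability at most $(3h+5)e^{-D}$, the error is at most $8w+|\xi|+(m/2)\ind A$. Minkowski's inequality gives
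\[
\|\hat g(t)-G_Y(t)\|_p\le8w+C_p\eta\kappa+\Phi_p(n,\kappa')^{1/p}+M\big((3h+5)e^{-D}\big)^{1/p}.
\]
The last term is at most $C_p\eta\kappa$, because $M/(\eta\kappa)\le4\lambda^{2/11}$ and $e^{-D}=\lambda^{-\ln\lambda}$. Rescaling $m$ by $\kappa/\kappa'$ in the definition of $\Phi_p$ shows
\[
\Phi_p(n,\kappa')^{1/p}\le\frac{\kappa'}{\kappa}\,\Phi_p(n,\kappa)^{1/p}\le\Phi_p(n,\kappa)^{1/p}+25\eta\kappa .
\]
Together with $w\le2\eta\kappa$, this proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:upper}]
If $\lambda<\lambda_0$, use $\Tree_{\epsilon/2}$ on the whole grid. Its error is at most $C_p/\epsilon$, which is within the claimed bound. Otherwise, taking $\lambda_0\ge25^{11}$, replace $\eta$ by $\min(1/25,\max(\eta,\lambda^{-1/11}))$. This affects only the constant $C_p$, and we may use the mechanism of Section \ref{sec:algo}.

\emph{Privacy.} The partition and the tree on its bins have joint cost $(2\gamma,2\gamma)$. Given the cuts, an insertion affects at most one cell. By Lemma \ref{lm:flags}, the two components of the total cost add up to at most $12\gamma+(1-12\eta)\epsilon=\epsilon$.

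\emph{Accuracy.} Apply \eqref{eq:tree} conditionally on the cuts, and then Lemma \ref{lm:cut} with $3p/2$ in place of $p$. The estimate at the last cut not exceeding $t$ then has error at most $C_p\ln^{3/2}(s(X)+2)/\gamma$ in $p$-norm.

If $q_{i-1}<t<q_i$, then $G_X(t)=G_X(q_{i-1})+G_{X_i}(t)$, and we must add the error of $\hat g(t)$. On the event $|X_i|\le M$, Lemma \ref{lm:cell} applies conditionally on the cuts, with $n=|X|$. On the event $|X_i|>M$, the error of $\hat g(t)$ is at most $|X_i|\le\lambda/\gamma+T_i$, and $T_i>3\lambda/\gamma$. The contribution of this event to the $p$-th moment is at most
\[
\sum_{i=1}^N\E\Big[(\lambda/\gamma+T_i)^p\,\ind{T_i>3\lambda/\gamma}\Big]
=N^{-2}\,\E(M+T_1)^p\le C_p(\eta\kappa)^p .
\]
Minkowski's inequality combines the three contributions into the stated bound.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sec:proof.lower}

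We turn an arbitrary output into a probability distribution over the position of a cluster. The weights below form Kerov's transition measure \cite{Kerov} for the interlacing sequences $(\theta)_{\theta\in[N]}$ and $(t+f_t)_{t\in[N-1]}$. Let $d(t,\theta)=\theta-t$ for $t<\theta$, and $d(t,\theta)=t+1-\theta$ for $t\ge\theta$.

\begin{lemma}
\label{lm:kerov}
For every $f\in[0,1]^{N-1}$, the numbers
\[
W_\theta(f)=\prod_{t=1}^{N-1}\Big(1-\frac{|f_t-\ind{\theta\le t}|}{d(t,\theta)}\Big),\qquad\theta\in[N],
\]
are nonnegative and sum to $1$.
\end{lemma}

\begin{proof}
Nonnegativity is clear. The polynomial $Q(z)=\prod_{t=1}^{N-1}(z-t-f_t)$ is monic of degree $N-1$. Comparing leading coefficients in its Lagrange interpolation at $1,\dots,N$ gives
\[
\sum_{\theta=1}^N\frac{Q(\theta)}{\prod_{\theta'\ne\theta}(\theta-\theta')}=1 .
\]
Pair the factor of $Q(\theta)$ with index $t$ with $\theta'=t$ if $t<\theta$, and with $\theta'=t+1$ if $t\ge\theta$. The quotients are $1-f_t/(\theta-t)$ and $1-(1-f_t)/(t+1-\theta)$ respectively. So the summand is $W_\theta(f)$.
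\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
Take an $\epsilon$-DP mechanism whose error has $p$-th moment at most $R$ for all $X$ and $t$. For $\theta\in[N]$ let $X^\theta$ consist of $m$ records at $\theta$ and $n-m$ records at $N$. Write $\E_\theta$ for expectation on this input. For $t<N$ the true count is $m\ind{\theta\le t}$.

Define $\varphi:[0,1]\to[0,1]$ by $\varphi(y)=\frac12(2y)^p$ for $y\le\frac12$, and $\varphi(y)=1-\varphi(1-y)$ for $y\ge\frac12$. Convexity gives $(2y)^p+(2-2y)^p\ge2$, so $\varphi(y)\le\frac12(2y)^p$ on all of $[0,1]$. By symmetry,
\[
|\varphi(y)-b|\le\tfrac12\,(2|y-b|)^p\qquad\text{for }b\in\{0,1\}.
\]
Let $y_t$ be $\hat G(t)/m$ clipped to $[0,1]$. Put $\delta=1/(2\lambda)<\frac12$ and $f_t=\delta+(1-2\delta)\varphi(y_t)$. The quantities $e_{t,\theta}=|f_t-\ind{\theta\le t}|$ then satisfy
\begin{equation}
\label{eq:round}
e_{t,\theta}\le1-\delta,\qquad \E_\theta\,e_{t,\theta}\le\delta+\tfrac12(2/m)^pR .
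\end{equation}

By Lemma \ref{lm:kerov} there is a $\theta$ with $\E_NW_\theta(f)\le1/N$. The datasets $X^\theta$ and $X^N$ differ in at most $m$ records. Jensen's inequality and group privacy therefore give
\begin{equation}
\label{eq:up}
\E_\theta\ln W_\theta(f)\le\ln\E_\theta W_\theta(f)\le m\epsilon-\lambda .
\end{equation}

For this $\theta$, each value of $d(t,\theta)$ occurs at most twice. A factor of $W_\theta(f)$ with $d=1$ is at least $\delta$. For $d\ge2$ and $x\in[0,1]$, concavity gives $\ln(1-x/d)\ge x\ln(1-1/d)$. Also $\sum_{d=2}^N\ln(1-1/d)=-\lambda$. With \eqref{eq:round} we obtain
\[
\E_\theta\ln W_\theta(f)\ge2\ln\delta-2\lambda\Big(\delta+\tfrac12(2/m)^pR\Big)\ge-2\ln\lambda-3-\lambda\,(2/m)^pR .
\]
Comparing this with \eqref{eq:up} gives the claimed bound on $R$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower} with $m=\min(n,\lfloor p\kappa/(p+1)\rfloor)$. As $\kappa\to\infty$, this $m$ is at most the maximizer in the definition of $\Phi_p$ and at least $1-o(1)$ times it. Since $1-m/\kappa\ge1/(p+1)$, the term $(2\ln\lambda+3)/\lambda$ changes the bound only by a factor $1-o(1)$.

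For the upper bound, apply Theorem \ref{thm:upper} with $\eta=(\ln^{3/2}(\epsilon n+2)/\lambda)^{1/2}$, which tends to $0$. This gives $R_p^{1/p}\le\Phi_p(n,\kappa)^{1/p}+\omega\kappa$ for some $\omega\to0$. If $n\ge\sqrt\omega\,\kappa$, then $\Phi_p(n,\kappa)^{1/p}\ge\sqrt\omega\,\kappa/4$ for large $N$, and the remainder is negligible. If $n<\sqrt\omega\,\kappa$, output the constant $n/2$ instead. The $p$-th moment of its error is at most $(n/2)^p\le\Phi_p(n,\kappa)/(1-\sqrt\omega)$.
\qed
\end{proof}

\subsection{Proof of Corollary \ref{cor:order}}

We use the case $\delta=0$ of \cite[Theorem 1]{HL}. It states that there are absolute constants $c,C_0>0$ with the following property. Let $0<\epsilon\le1$ and $\epsilon T\ge C_0$, and consider any mechanism for the prefix sums of $x\in\{0,1\}^T$ which is $\epsilon$-DP with respect to changing one bit. Then, even if it sees all of $x$ in advance, its expected squared error is at least $c\ln^3(\epsilon T)/\epsilon^2$ for some input and some prefix.

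\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} with $\eta=1$ and $s(X)\le\min(N,\epsilon n)$, and from the constant output $n/2$.

We next show that $R_2$ is at least a constant times $\min(n,\kappa)^2$. If $2\ln\lambda+3\le\lambda/4$, Theorem \ref{thm:lower} with $m=\min(n,\lfloor\kappa/2\rfloor)$ gives $R_2\ge m^2/16$. Otherwise $\lambda$ is bounded, and we take $m=\min(n,\lfloor1/\epsilon\rfloor)$. For the datasets $X^1$ and $X^N$ of Appendix \ref{sec:proof.lower}, group privacy gives
\[
\E_1(\hat G(1)-m)^2+\E_N\hat G(1)^2\ge e^{-1}\,\E_N\big[(\hat G(1)-m)^2+\hat G(1)^2\big]\ge\frac{m^2}{2e}.
\]

Let $V=\min(N,\epsilon n+2)$. If $V$ is below any fixed constant, the bound just proved suffices. Otherwise let $B=\lceil1/\epsilon\rceil$ and $T=\min(n,B(N-1))$, so that $\epsilon T\ge V-2$. Given $x\in\{0,1\}^T$, place record $i\le T$ at $\lceil i/B\rceil$ if $x_i=1$, and place all remaining records at $N$. Changing a bit replaces one record, and the $i$-th prefix sum of $x$ is within $B$ of $G_X(\lceil i/B\rceil)$. The cited theorem gives $2R_2+2B^2\ge c\ln^3(V-2)/\epsilon^2$. As $B\le2/\epsilon$, for large $V$ the error $R_2$ is at least a constant times $\ln^3V/\epsilon^2$. The two lower bounds together give the claim.
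\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}

\begin{proof}
\emph{Lower bound.} Use the datasets $X^\theta$ of Appendix \ref{sec:proof.lower} with
\[
m=\min\big(n,\lfloor(\lambda-\ln\lambda)/\epsilon\rfloor\big)=(1-o(1))\min(n,\kappa).
\]
Clip the output on $[N-1]$ to $[0,m]$. This preserves monotonicity and increases no error on these datasets. The increments $\Delta_\theta=\hat G(\theta)-\hat G(\theta-1)$, for $2\le\theta\le N-1$, are nonnegative and sum to at most $m$. Some $\theta$ thus has $\E_N\Delta_\theta\le m/(N-2)$, and by group privacy
\[
\E_\theta\Delta_\theta\le\frac{e^{m\epsilon}m}{N-2}\le\frac{3m}{\lambda}.
\]
On $X^\theta$ the true increment is $m$. So the expected absolute error is at least $(m/2)(1-3/\lambda)$ at $\theta-1$ or at $\theta$. Jensen's inequality gives the bound for the $p$-th moment.

\emph{Upper bound.} If $n\le\kappa$, output the constant $n/2$. Otherwise let $\eta=\ln(\epsilon n+2)/\sqrt\lambda$, which tends to $0$, and put $\gamma=\eta\epsilon$ and $\alpha=(1-3\eta)\epsilon$. Run $\Cut_{\alpha,\gamma}$, and then $\Tree_\gamma$ on the $2K$ bins $(q_{i-1},q_i)$ and $\{q_i\}$. This is $\epsilon$-DP, since $\alpha+3\gamma=\epsilon$.

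At a cut, output the noisy prefix sum. Strictly between $q_{i-1}$ and $q_i$, output the average of the noisy prefix sums just before and just after the bin $(q_{i-1},q_i)$. By Lemma \ref{lm:cut}, the largest error over the grid is at most
\[
\frac{\lambda}{2\alpha}+\frac12\max_{i\le K}T_i+\max_{i\le 2K}|\xi_i| .
\]
By \eqref{eq:tree} and Lemma \ref{lm:cut}, its $p$-norm is at most
\[
\frac{\lambda}{2\alpha}+C_p\frac{\ln^2(\epsilon n+2)}{\gamma}=(1+o(1))\frac\kappa2 .
\]
Finally, replace the output by its running maximum. The result is non-decreasing, and its largest error is no greater, because $G_X$ is non-decreasing. The ratio $27/4$ now follows from Theorem \ref{thm:main}.
\qed
\end{proof}

\end{document}
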